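# Sparse Coding of Low Rank Matrices with Random and Designed Rank One Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a low rank $q\times p$ matrix can be approximated by $s$ members of a fixed dictionary of $K$ rank one matrices. Let $d=\min(p,q)$. For a Gaussian dictionary, with $p,q,K$ polynomial in $d$ and $s=o(pq/\log d)$, we find the asymptotically exact error for any fixed target. It is the value of a nuclear norm regularization problem. In particular, $o(pq/\log^2 d)$ random codewords explain a vanishing fraction of the target, even if it has rank one. A designed dictionary behaves very differently. For a small absolute constant $c>0$ and all large $d$, we construct $(1+o(1))pq$ rank one codewords with the following property: every matrix of rank at most $d^c$ is approximated to relative error $e^{-d^c}$ by $pq\,e^{-(\log d)^c}$ of them, with unrestricted coefficients. When $p$ and $q$ are polynomially related, no dictionary of size $pq$ can do this.

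## 1. Introduction

Sparse coding represents each member of a class of signals by a few codewords from a dictionary shared by the whole class. Xu & Lafferty (2012) carried this idea over to multivariate regression. In their *conditional sparse coding*, the signals are low rank regression matrices $B\in\mathbb R^{q\times p}$, the codewords also have low rank, and the algorithm starts from random rank one codewords. Their analysis rests on a bound for how well this initial dictionary approximates $B$, and they suggest that the bound is close to the best possible.

In this paper we ask what a fixed rank one dictionary can do for low rank matrices, and whether a random dictionary is representative. If the codewords could depend on $B$, then $\operatorname{rank}(B)$ of them would be enough. Once they are fixed, it is unclear whether low rank gives much sparsity at all. We give a pessimistic and an optimistic answer.

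The pessimistic answer concerns Gaussian rank one codewords. Suppose that $p,q,K$ are polynomial in $d=\min(p,q)$, that $s=o(pq/\log d)$, and that $B$ does not depend on the dictionary. We show that the squared error of the best $s$-term approximation is asymptotic to

$$
\min_A\Big\{\|B-A\|_F^2+\frac{pq}{s\log^2(K/s)}\,\|A\|_*^2\Big\}.
$$

A combinatorial search over supports thus has the same error as a convex problem solved by soft thresholding the singular values. For a matrix with $r$ equal nonzero singular values, the sparsity needed to reach a given error grows linearly with $r$, up to the logarithm. The error decays like $1/s$, in place of the geometric decay stated by Xu & Lafferty.

The optimistic answer is that these limits come from the randomness. For a small constant $c>0$ and large $d$, there is one subspace of dimension $o(pq)$, spanned by rank one matrices, modulo which *every* matrix of rank at most $d^c$ is within relative distance $e^{-d^c}$ of a matrix with $o(pq)$ nonzero entries. Both $o(pq)$ terms are smaller than $pq$ by more than any power of $\log d$. At that sparsity, a Gaussian dictionary of any polynomial size explains almost nothing. The designed dictionary is barely larger than a basis, and we show that a basis does not suffice.

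We do not determine the least sparsity that a designed dictionary can reach. We also prove no bound on the coefficients of the designed codes. That result concerns approximation, and does not give a better estimator.

## 2. Related Work

Jeong & Kim (2009) and Mulayoff & Michaeli (2018) study the dictionary size needed to approximate all vectors sparsely. Their targets have no low rank structure. The scale $pq/\log^2K$ is familiar from restricted isometry bounds for sub-exponential columns (Adamczak et al., 2011) and for Khatri–Rao products (Fengler & Jung, 2019). Our formula is nontrivial exactly where those bounds stop giving a near-isometry. Its upper half uses Maurey's sampling argument (Pisier, 1981).

The classical designed dictionary is a lookup table on small blocks (Arlazarov et al., 1970). For polynomial $K\ge(pq)^2$, it represents a sum of $r$ binary rank one matrices with $O(rpq/\log^2K)$ codewords. This saves nothing once $r$ exceeds $\log^2K$. Natarajan Ramamoorthy & Rashtchian (2019) study the distance of rank one matrices over $\mathbb F_2$ from a fixed subspace. They prove lower bounds, and leave open whether a subspace of linear dimension can make all these distances $o(pq)$. Our Theorem 5.2 is an upper bound of that type for real matrices of polynomial rank.

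Our construction borrows several ideas.

- Lemma 5.3 uses the induced matchings built from nearly orthogonal vectors by Fischer et al. (2002) and Goel et al. (2012). The cancellation in part (i) is that of coded caching (Maddah-Ali & Niesen, 2014; Shanmugam et al., 2017) and zigzag codes (Tamo et al., 2013).
- Lemma 5.6 combines the coordinate swaps of Alon et al. (2012) with disjoint recovery sets, as in Fazeli et al. (2015).
- Part (i) of Lemma 5.6 is an instance of the principle that a thin matrix product needs about one multiplication per output (Brockett & Dobkin, 1976; Coppersmith, 1982; Lee, 2026). We prove a version with small integer coefficients and a remainder spanned by rank one matrices, since we need both properties.

## 3. Problem Formulation

A dictionary is a list $D=(D_1,\dots,D_K)$ of $q\times p$ matrices. We write $D\alpha=\sum_k\alpha_kD_k$ and

$$
\mathcal E_s(B)=\min_{\|\alpha\|_0\le s}\|B-D\alpha\|_F^2 .
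$$

When the covariates have identity covariance, $\|B-D\alpha\|_F^2$ is the excess risk of using $D\alpha$ in place of the oracle regression matrix $B$. Rescaling codewords does not change $\mathcal E_s$. Our dictionaries can therefore be placed inside the norm constraints of conditional sparse coding.

For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms. For a vector, $\|\cdot\|$ is the Euclidean norm. Standard basis vectors are written $e_i$, and matrix units $E_\omega$. We identify $uv^{\mathsf T}$ with $u\otimes v$, and reorder tensor factors when convenient. Put

$$
\ell=\log(K/s),\qquad \theta=\frac{s\ell^2}{pq},\qquad
\Phi_\theta(B)=\min_A\Big\{\|B-A\|_F^2+\frac{\|A\|_*^2}{\theta}\Big\},
$$

with $\Phi_0(B)=\|B\|_F^2$.

## 4. Sparse Codes for Low Rank Matrices

Let $B=\sum_i\sigma_iu_iv_i^{\mathsf T}\ne0$ be a singular value decomposition, with $\sigma_1$ largest. For $\theta>0$, let $\lambda\in(0,\sigma_1)$ solve $\sum_i(\sigma_i-\lambda)_+=\theta\lambda$. For $\theta=0$, let $\lambda=\sigma_1$. Set

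$$
A=\sum_i(\sigma_i-\lambda)_+u_iv_i^{\mathsf T},\qquad H=B-A.
$$

Then $\|H\|_2=\lambda$, $\|A\|_*=\theta\lambda$, and

$$
\Phi_\theta(B)=\|H\|_F^2+\theta\lambda^2=\langle B,H\rangle=\sum_i\sigma_i\min(\sigma_i,\lambda). \tag{4.1}
$$

Indeed, for $\theta>0$ the matrix $A$ attains this value. Any other $A'$ satisfies $\|B-A'\|_F^2\ge2\langle B,H\rangle-\|H\|_F^2-2\lambda\|A'\|_*$ and $\|A'\|_*^2/\theta-2\lambda\|A'\|_*\ge-\theta\lambda^2$, so it does no better. Since $\lambda\ge\sigma_1/(1+\theta)$, we also have

$$
\Phi_\theta(B)\ge\|B\|_F^2/(1+\theta). \tag{4.2}
$$

When $\theta$ is bounded away from zero, the following procedure is asymptotically optimal for a Gaussian dictionary $D_k=a_kb_k^{\mathsf T}$, under the assumptions of Section 5.

---

**Algorithm 1** Encoding in a random dictionary

1. Form $s$ disjoint batches of $g=\lfloor K/s\rfloor$ codewords.
2. For each batch, independently draw $i$ with probability $(\sigma_i-\lambda)_+/\|A\|_*$. Keep the codeword in the batch that maximizes $\langle a_k,u_i\rangle\langle b_k,v_i\rangle$.
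3. Give each kept codeword the coefficient $\|A\|_*/(s\mu)$. Here $\mu$ is the expected maximum of $g$ independent products of two independent standard normal variables.

---

Our designed dictionary consists of the matrix units and a few rank one matrices spanning a subspace $\mathcal N$. Encoding has three steps.

1. Round the right singular vectors and expand them in binary. This gives a product $UV^{\mathsf T}$ with $U$ real and $V$ binary.
2. Add an element of $\mathcal N$ so that each small block becomes a single outer product, with an integer right factor.
3. Add a further element of $\mathcal N$ so that each block becomes sparse.

**Remarks on the construction.** Step 2 removes the dependence on rank and precision. Step 3 repeatedly merges two terms of a code into one, and each round reduces the sparsity by a constant factor. After $T$ rounds the blocks have size only $\exp(T^{O(1)})$, which is why the saving exceeds every power of $\log d$. The codewords produced in Step 3 may have high rank, but the identity behind Step 2 also converts them to rank one.

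## 5. Theoretical Analysis

The pessimistic analysis concerns a sequence of problems satisfying the following assumptions.

**A1.** $D_k=a_kb_k^{\mathsf T}$, where all the $a_k\sim N(0,I_q)$ and $b_k\sim N(0,I_p)$ are independent. The target $B\neq0$ is deterministic.

**A2.** $d\to\infty$, and $\max(p,q,K)\le d^{C_0}$ for a fixed $C_0$.

**A3.** $1\le s\le K$ and $s\log d=o(pq)$.

There is no assumption on the rank or spectrum of $B$. Assumption A3 allows $\theta$ to take any constant value, or to tend to infinity more slowly than $\log d$. The optimistic analysis uses none of these assumptions. All proofs are in Section 5.3.

### 5.1. Pessimistic Analysis

**Theorem 5.1.** *Under A1, A2 and A3,*

$$
\mathcal E_s(B)/\Phi_\theta(B)\to1\quad\text{in probability.}
$$

*The same holds if the codewords are scaled to unit Frobenius norm and the coefficients must satisfy $\|\alpha\|_1\le\|B\|_F\sqrt s$.*

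If $B$ has $r$ equal nonzero singular values, (4.1) gives

$$
\frac{\mathcal E_s(B)}{\|B\|_F^2}=(1+o_P(1))\,\frac{r}{r+\theta}.
$$

If $\|B\|_*\le L$, comparison with the matrix $\theta B/(1+\theta)$ shows that $\Phi_\theta(B)\le L^2/(1+\theta)$. Equality holds for rank one matrices of norm $L$.

Proposition 5.1 of Xu & Lafferty (2012) bounds the same oracle error by $CL^2\big((p+q)\log(GK)/n\big)^{s/r(p+q)}$, for $G$ groups of $n$ samples. Take $G=r=1$, $p=q=s=d$ and $n=K=d^2$. Their bound is then $o(L^2)$, whereas Theorem 5.1 gives $(1-o_P(1))L^2$. So that proposition fails if the random codewords have independent, uniformly distributed factors. The correct value of the bound, within A1–A3, is $L^2/(1+\theta)$.

### 5.2. Optimistic Analysis

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$, with $\delta=\exp(-(\log d)^c)$. There is a subspace $\mathcal N\subset\mathbb R^{q\times p}$, spanned by at most $\delta pq/2$ rank one matrices, such that every $B$ of rank at most $d^c$ can be written as*

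$$
B=B_0+B_1+B_2,\qquad B_0\in\mathcal N,\quad \|B_1\|_0\le\delta pq/2,\quad \|B_2\|_F\le e^{-d^c}\|B\|_F .
$$

*Here $\|B_1\|_0$ counts nonzero entries. Consequently, there is a dictionary of at most $(1+\delta)pq$ rank one matrices in which all such $B$ satisfy*

$$
\mathcal E_{\lfloor\delta pq\rfloor}(B)\le e^{-2d^c}\|B\|_F^2 .
$$

For $s=\lfloor\delta pq\rfloor$ and any polynomial $K$, we have $\theta\to0$. Under A1 and A2, a random dictionary therefore leaves $(1-o_P(1))\|B\|_F^2$ unexplained at this sparsity. The next result shows that the size of the designed dictionary and the form of its error cannot be substantially improved.

**Theorem 5.3.** *Let $D$ be any dictionary, with codewords of any rank.*

*(a) If $K\le pq$ and $s<pq/36$, some rank one $B$ has $\mathcal E_s(B)\ge\|B\|_F^2/(2pq)$.*

*(b) If $1\le s<pq$, some rank one $B$ has $\mathcal E_s(B)\ge K^{-4s}\|B\|_F^2/(5pq)^2$.*

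Suppose that $p$ and $q$ are polynomially related and that $s=\lfloor\delta pq\rfloor$. Then the smallest dictionary that codes all matrices of rank at most $d^c$ with superpolynomially small error has size $(1+o(1))pq$. Among dictionaries of polynomial size, the best worst-case relative error is $\exp(-d^{\Theta(1)})$. We do not know whether the sparsity can be lowered to $(pq)^{1-\epsilon}$.

### 5.3. Proofs

#### Proof of Theorem 5.1

The lower bound has two parts. No $s$ codewords are very well aligned with $H$, and every sparse combination carries noise that cannot be canceled.

**Lemma 5.1.** *For a fixed $H\ne0$, put $\xi_k=\langle D_k,H\rangle$. Then $\max_k|\xi_k|=O_P(\log d)\|H\|_F$ and*

$$
\max_{|S|\le s}\|\xi_S\|\le\sqrt{pq}\,\big(\sqrt\theta\,\|H\|_2+o_P(1)\|H\|_F\big).
$$

*Proof.* By rotation invariance, for $|t|\|H\|_2<1$,

$$
\log\mathbb Ee^{t\xi_k}=-\frac12\sum_i\log\big(1-t^2\sigma_i(H)^2\big)\le\frac{t^2\|H\|_F^2}{2(1-|t|\|H\|_2)}. \tag{5.1}
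$$

Define $Y_k\ge0$ by $|\xi_k|=\|H\|_F\sqrt{2Y_k}+\|H\|_2Y_k$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives $\mathbb P(Y_k>x)\le2e^{-x}$, which proves the first claim.

It also gives $\mathbb E\sum_k(Y_k-\ell)_+^2\le4Ke^{-\ell}=4s$. Hence, uniformly over $|S|\le s$,

$$
\|Y_S\|\le\sqrt s\,(\ell+O_P(1)),\qquad \sum_{k\in S}Y_k\le s(\ell+O_P(1)).
$$

So $\|\xi_S\|\le\sqrt s\,\ell\,\|H\|_2+O_P(\sqrt{s\log d})\|H\|_F$, and A3 finishes the proof. ∎

Let $j=\lceil pq/\sqrt d\,\rceil$. Write $\alpha'$ for $\alpha$ with its $j$ entries of largest magnitude set to zero.

**Lemma 5.2.** *Fix $\epsilon\in(0,1/2)$. Let $\Pi$ be the orthogonal projection onto the complement of a fixed subspace of dimension at most two. With probability tending to one, every $s$-sparse $\alpha$ satisfies*

$$
\|\Pi D\alpha\|_F\ge(1-\epsilon)\sqrt{pq}\,\max\big(\|\alpha'\|,\ \|\alpha\|/\log^2d\big).
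$$

*Proof.* Adding independent codewords only strengthens the claim, so assume $K\ge pq$.

We use Theorem 3.3 of Adamczak et al. (2011). Let $X_1,\dots,X_K\in\mathbb R^n$ be independent and centered, with all unit linear forms bounded in $\psi_1$ norm by a constant. For $m\le\min(K,n)$, put $\Lambda=\log(eK\sqrt n/m^{3/2})$. The theorem says that, for $\epsilon'\in(0,1)$, the restricted isometry constant of order $m$ of $n^{-1/2}[X_1\cdots X_K]$ is at most $C\Lambda\sqrt{m/n}+\epsilon'$, except with probability

$$
Ce^{-\sqrt m\Lambda/C}+2\,\mathbb P\big(\max_k|\|X_k\|^2/n-1|\ge\epsilon'\big).
$$

By (5.1) and chi-square concentration, this applies to our codewords with $n=pq$ and $m=\lfloor pq/\log^3d\rfloor$. Thus $\|D\beta\|_F=(1+o_P(1))\sqrt{pq}\,\|\beta\|$ uniformly over $m$-sparse $\beta$.

An $s$-sparse vector splits into $o(\log^2d)$ disjoint $m$-sparse pieces. So, with probability tending to one,

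$$
\|D\beta\|_F\le\sqrt{pq}\,(\log d)\|\beta\|\qquad\text{for all $s$-sparse }\beta. \tag{5.2}
$$

By Lemma 5.1, $\max_k\|(I-\Pi)D_k\|_F=O_P(\log d)$. Since $j\le m$ and $\sqrt j\log d=o(\sqrt{pq})$, it follows that

$$
\|\Pi D\beta\|_F\ge(1-o_P(1))\sqrt{pq}\,\|\beta\|\qquad\text{for all $j$-sparse }\beta. \tag{5.3}
$$

Normalize $\|\alpha\|=1$. If $\|\alpha'\|\le\log^{-2}d$, apply (5.3) to $\alpha-\alpha'$ and (5.2) to $\alpha'$. This gives $\|\Pi D\alpha\|_F\ge(1-o_P(1))\sqrt{pq}$, which is more than we need.

Now fix one $\alpha$ with $\|\alpha'\|>\log^{-2}d$, and put $w=\alpha'/\|\alpha'\|$. For large $d$,

$$
\|w\|_\infty^2\le(\log^4d)/j\le1/\max(p,q).
$$

Let $t=\epsilon/8$, $\Sigma=\sum_kw_k^2b_kb_k^{\mathsf T}$ and $F=\log\det(I+t\Sigma)$. We have $\mathbb E\operatorname{tr}\Sigma=p$ and $\mathbb E\operatorname{tr}\Sigma^2=p+(p^2+p)\sum_kw_k^4\le3p$. Hence $\mathbb EF\ge tp-\frac32t^2p$.

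On matrices $M$ with $p$ rows, the gradient of $\log\det(I+tMM^{\mathsf T})$ has at most $p$ nonzero singular values, each at most $\sqrt t$. Therefore $F$ is a $\sqrt{tp/q}$-Lipschitz function of $(b_k)$. By Gaussian concentration,

$$
F\ge tp(1-2t)\quad\text{except with probability }e^{-t^3pq/8}. \tag{5.4}
$$

Condition on all the $b_k$, and on the $a_k$ with $w_k=0$. Then $\zeta=\Pi D\alpha/\|\alpha'\|$ is Gaussian, with some mean. Its covariance $\Xi$ is a compression of $I_q\otimes\Sigma$ to a subspace of codimension at most two. By interlacing, $\log\det(I+t\Xi)\ge(q-2)F$.

Whatever the mean, $\mathbb Ee^{-t\|\zeta\|_F^2/2}\le\det(I+t\Xi)^{-1/2}$. On the event (5.4), Markov's inequality gives

$$
\mathbb P\big(\|\zeta\|_F^2\le(1-4t)pq\big)\le e^{-t^2pq+tp}.
$$

Thus $\|\Pi D\alpha\|_F\ge(1-\epsilon/2)\sqrt{pq}\,\|\alpha'\|$ except with probability $e^{-\Omega_\epsilon(pq)}$.

For each support of size $s$, take a $\log^{-4}d$-net within the set of unit vectors on that support with $\|\alpha'\|>\log^{-2}d$. There are at most $(3K\log^4d)^s=e^{o(pq)}$ net points in all, so the last inequality holds at every one of them with probability tending to one.

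The quantity $\|\alpha'\|$ is the distance from $\alpha$ to the $j$-sparse vectors, so it is 1-Lipschitz. By (5.2), moving to a net point changes $\|\Pi D\alpha\|_F$ by at most $\sqrt{pq}\log^{-3}d=o(\sqrt{pq}\,\|\alpha'\|)$. This proves the lemma. ∎

*Lower bound.* Write $\Phi=\Phi_\theta(B)$, take $H$ from Section 4, and let $\Pi$ project onto the complement of $\operatorname{span}(B,H)$. Let $X=D\alpha$ with $\alpha$ $s$-sparse. Then

$$
|\langle X,H\rangle|\le\|\alpha'\|\max_{|S|\le s}\|\xi_S\|+\|\alpha\|\sqrt j\max_k|\xi_k|.
$$

By the two lemmas, with probability tending to one this is at most $\Gamma\|\Pi X\|_F$ for all such $\alpha$, where

$$
\Gamma=(1-\epsilon)^{-1}\big(\sqrt\theta\,\lambda+o_P(1)\|H\|_F\big).
$$

Using (4.1),

$$
\begin{aligned}
\|B-X\|_F^2&=\|B-(I-\Pi)X\|_F^2+\|\Pi X\|_F^2\\
&\ge2\langle B-X,H\rangle-\|H\|_F^2+\|\Pi X\|_F^2\\
&\ge2\Phi-\|H\|_F^2-\Gamma^2\\
&=\Phi+\theta\lambda^2-\Gamma^2 .
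\end{aligned}
$$

Both $\theta\lambda^2$ and $\|H\|_F^2$ are at most $\Phi$, and $\epsilon$ is arbitrary. Hence $\mathcal E_s(B)\ge(1-o_P(1))\Phi$.

*Upper bound.* Passing to subsequences, we may assume that $\theta$ either tends to zero or stays bounded away from zero. In the first case, $\alpha=0$ suffices by (4.2).

In the second case, A3 forces $\ell\to\infty$, and we use Algorithm 1. A product of two independent standard normal variables exceeds $x$ with probability at least $e^{-(1+o(1))x}$. Hence $\mu\ge(1-o(1))\ell$.

The kept codewords are independent and identically distributed. Selection involves only the components of $a_k$ and $b_k$ along $u_i$ and $v_i$, so the other components remain standard Gaussian. The selected components have fourth moments $O(\log^2d)$. Each kept codeword therefore has mean $\mu A/\|A\|_*$ and expected squared norm at most $(1+o(1))pq$. The output $X$ has mean $A$, and

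$$
\mathbb E\|B-X\|_F^2\le\|H\|_F^2+(1+o(1))\frac{pq\|A\|_*^2}{s\mu^2}\le(1+o(1))\Phi .
$$

The ratio $\|B-X\|_F^2/\Phi$ is nonnegative, has mean at most $1+o(1)$, and is at least $1-o_P(1)$ by the lower bound. It therefore tends to one in probability.

Finally, with unit norm codewords this code has $\|\alpha\|_1\le(1+o_P(1))\lambda\sqrt{\theta s}$. Since $\theta\lambda^2=\sum_i\lambda(\sigma_i-\lambda)_+\le\|B\|_F^2/4$, it meets the stated constraint with probability tending to one. ∎

#### Proof of Theorem 5.2

We first show that many copies of any vector in a finite family can be coded from one short shared list, up to a small remainder.

**Lemma 5.3.** *Let $(\phi_a)_{a\in Q}$ be a finite family in $\mathbb R^m$, and let $j\ge1$ be an integer. There are finite sets $X$ and $Z$ with $|Z|=2^j|X|$, and with $\log|X|$ bounded by a fixed polynomial in $j$ and $\log(2|Q|)$. For $z\in Z$ there are vectors $W_z\in\mathbb R^X\otimes\mathbb R^m$ and linear forms $f_z$ on $\mathbb R^X$. For each $a\in Q$ there are sets $Z_a\subset Z$ and $S_a\subset X$, with $|Z_a|=|X|$ and $|S_a|\le3\cdot2^{-j}|X|$, such that:*

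*(i) $\mathbb R^X\otimes\phi_a\subset\operatorname{span}\{W_z:z\in Z\}+\mathbb R^{S_a}\otimes\mathbb R^m$.*

*(ii) The linear map $\Delta_a(u)=u\otimes\phi_a-\sum_{z\in Z_a}f_z(u)W_z$ has rank at most $6m2^{-j}|X|$.*

*Proof.* Let $\nu=\lceil16j^2\log(2|Q|)\rceil$. By Hoeffding's inequality and a union bound, there are $g_a\in\{\pm1\}^\nu$ with $|\langle g_a,g_b\rangle|\le\nu/(2j)$ for $a\ne b$. Put

$$
X=\big((\mathbb Z/2\nu\mathbb Z)^\nu\big)^j,\qquad Z=X\times\{0,1\}^j,\qquad \pi_a(x,y)=(x_i+y_ig_a)_{i\le j}.
$$

Let $Z_a$ consist of the pairs $(x,y)$ for which every $\langle x_i,g_a\rangle$ lies in $\{0,\dots,\nu-1\}$ modulo $2\nu$. Adding $g_a$ to $x_i$ shifts this inner product by $\nu$. So $\pi_a$ maps $Z_a$ bijectively onto $X$.

Let $S_a$ consist of the $x$ for which every $\langle x_i,g_a\rangle$ is within cyclic distance $\nu/(2j)$ of the same interval. Then $\pi_b(Z_a)\subset S_a$ for $b\neq a$. For uniform $x$ the $j$ inner products are independent and uniform, so $|S_a|\le2^{-j}(1+1/j)^j|X|\le3\cdot2^{-j}|X|$.

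Define

$$
W_z=\sum_{b\in Q}e_{\pi_b(z)}\otimes\phi_b,\qquad f_z(u)=\sum_{b\in Q}u(\pi_b(z)).
$$

For $z\in Z_a$, we have $W_z\equiv e_{\pi_a(z)}\otimes\phi_a$ modulo $\mathbb R^{S_a}\otimes\mathbb R^m$. This proves (i).

If $u$ vanishes on $S_a$, then $f_z(u)=u(\pi_a(z))$ for $z\in Z_a$, and so $\Delta_a(u)\in\mathbb R^{S_a}\otimes\mathbb R^m$. Thus $\Delta_a$ maps a subspace of codimension $|S_a|$ into one of dimension $m|S_a|$. Its rank is at most $(m+1)|S_a|$, which proves (ii). ∎

The forms $f_z$ do not depend on $a$. This is what allows the construction to be iterated.

**Lemma 5.4.** *For every integer $T\ge2$ there are $N$, $P\ge4^T$ and a finite set $\mathcal A\subset\mathbb R^N\otimes\mathbb R^P$, with $\log(NP|\mathcal A|)\le T^{O(1)}$, that have the following property. For each $v\in\{0,1\}^P$, the subspace $\mathbb R^N\otimes v$ lies in the span of at most $2(3/4)^TNP$ members of $\mathcal A$.*

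*Proof.* Let $m=2^{T(T+5)}$ and $2^j=2^{T+4}m$. Apply Lemma 5.3 with $Q=\{1,\dots,m\}^2$ and $\phi_{(a_1,a_2)}=e_{a_1}+e_{a_2}$. For $0\le t\le T$, put

$$
N_t=|X|^t,\qquad P_t=m^t,\qquad \rho_t=(3/4)^t,\qquad \beta_t=(2^{(T+4)t}-1)/m .
$$

We construct sets $\mathcal A_t$ such that, for every *nonnegative integer* vector $v$ of length $P_t$, the subspace $\mathbb R^{N_t}\otimes v$ lies in the span of at most

$$
N_t\big(\rho_t\|v\|_1+\beta_tP_t\big) \tag{5.5}
$$

members of $\mathcal A_t$. For $t=0$, take $\mathcal A_0=\{1\}$.

For $t\ge1$, identify the ambient space with $(\mathbb R^X\otimes\mathbb R^m)\otimes(\mathbb R^{N_{t-1}}\otimes\mathbb R^{P_{t-1}})$. Let $\mathcal A_t$ contain:

1. the products of each $W_z$ with each member of $\mathcal A_{t-1}$;
2. for each $a$, the products of a fixed basis of the range of $\Delta_a$ with the standard basis of the second factor;
3. the standard basis of the whole space.

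Split $v$ into $P_{t-1}$ blocks $v_i$ of length $m$. Pair off the units in each block to write

$$
v_i=\sum_an_{ai}\phi_a+r_i .
$$

Here the $n_{ai}$ are nonnegative integers with $\sum_{a,i}n_{ai}\le\|v\|_1/2$, and each $r_i$ is zero or a standard basis vector. Define $v^z$ by $v^z_i=\sum_{a:\,z\in Z_a}n_{ai}$. Then $\sum_z\|v^z\|_1\le|X|\,\|v\|_1/2$.

For $u\in\mathbb R^X$ and $u'\in\mathbb R^{N_{t-1}}$,

$$
\begin{aligned}
(u\otimes u')\otimes v={}&\sum_zf_z(u)\,W_z\otimes(u'\otimes v^z)\\
&+\sum_{a,i}n_{ai}\,\Delta_a(u)\otimes(u'\otimes e_i)\\
&+\sum_i(u\otimes r_i)\otimes(u'\otimes e_i).
\end{aligned}
$$

Each sum lies in the span of a subset of $\mathcal A_t$ that does not depend on $u$ or $u'$. The sizes of these subsets are bounded as follows.

- By induction, the first needs at most $N_t(\rho_{t-1}\|v\|_1/2+2^{T+4}\beta_{t-1}P_t)$ members.
- By Lemma 5.3(ii), the second needs at most $3\cdot2^{-T-4}N_t\|v\|_1\le N_t\rho_{t-1}\|v\|_1/4$.
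- The third needs at most $N_tP_t/m$.

The total is at most (5.5). The products $u\otimes u'$ span $\mathbb R^{N_t}$, so the induction is complete.

Take $t=T$, and note that $\beta_T\le2^{-T}$. The size bound holds because $\log m$, $j$ and $\log|X|$ are polynomial in $T$, and $|\mathcal A_t|\le|Z||\mathcal A_{t-1}|+(m^2+1)N_tP_t$. ∎

Next we replace $\mathcal A$ by the matrix units and a small subspace.

**Lemma 5.5.** *For every integer $T\ge2$, put $\eta=12(3/4)^{T/2}$. There are an integer $M\le\exp(T^{C_1})$, where $C_1$ is absolute, and a subspace $\mathcal M\subset\mathbb R^{M\times M}$ of dimension at most $\eta M^2$, with the following property. For $u\in\mathbb R^M$ and $v\in\{0,1\}^M$, the matrix $uv^{\mathsf T}$ is congruent modulo $\mathcal M$ to a matrix with at most $\eta M^2$ nonzero entries.*

*Proof.* Let $\gamma=(3/4)^{T/2}$. Apply Lemma 5.3 to the family $\mathcal A\subset\mathbb R^{NP}$ of Lemma 5.4, with $\gamma NP/2<2^j\le\gamma NP$. The span $\mathcal M_0$ of the $W_z$ has dimension at most $\gamma|X|NP$.

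Let $v\in\{0,1\}^P$. The space $\mathbb R^X\otimes\mathbb R^N\otimes v$ lies in the sum of at most $2\gamma^2NP$ spaces $\mathbb R^X\otimes a$ with $a\in\mathcal A$. By Lemma 5.3(i), each of these lies in $\mathcal M_0$ plus a coordinate subspace of dimension at most $3\cdot2^{-j}|X|NP$. Together they use at most $12\gamma|X|NP$ coordinates.

This proves the claim for matrices with $|X|N$ rows and $P$ columns. Set $M=|X|NP$, tile an $M\times M$ matrix by such rectangles, and put a copy of $\mathcal M_0$ on each tile. ∎

The last lemma lowers the rank of the target and of the codewords.

**Lemma 5.6.** *Let $h=2^b$ with $b\ge1$ an integer, let $M\le h$, and let $n=h^{36}M$. View $n\times n$ matrices as arrays of $M\times M$ blocks. There is a subspace $\mathcal N_1$, spanned by at most $3n^2/h$ rank one matrices, such that:*

*(i) If $U\in\mathbb R^{n\times h}$ and $V\in\{0,1\}^{n\times h}$, then $UV^{\mathsf T}$ is congruent modulo $\mathcal N_1$ to a matrix whose blocks all have the form $uv^{\mathsf T}$, where $v$ has integer entries in $[0,h^4)$.*

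*(ii) Every matrix supported on one block is congruent modulo $\mathcal N_1$ to a matrix of rank at most one.*

*Proof.* Index the block rows and block columns by $I=\{0,1\}^{36b}$. Since $\sum_{i<9b}\binom{36b}{i}\le2^{30b}$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C$ of length $36b$, dimension $6b$ and distance at least $9b$.

Identify $\mathcal C$ additively with the plane over $\mathbb F_{h^3}$, and choose $h$ distinct lines $\Lambda_1,\dots,\Lambda_h$ through the origin. Let $\Omega$ be the set of their nonzero points, so that $|\Omega|<h^4$. Each $x\in\Omega$ lies on exactly one of these lines, say $\Lambda_{\kappa(x)}$.

A codeword $x\in\mathcal C$ acts on a position $\omega=(i,j)\in I\times I$ by exchanging the coordinates of $i$ and $j$ in the support of $x$. Write $x\omega=(i_x(\omega),j_x(\omega))$. For $x\ne y$, define

$$
\psi_{xy}(\omega)=(i_x(\omega),j_y(\omega)).
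$$

The two components of $\psi_{xy}(\omega)$ agree on the support of $x+y$. So $\psi_{xy}$ takes at most $|I|^2h^{-9}$ values. Each fiber of $\psi_{xy}$ is specified by fixing some coordinates of $i$ and some of $j$, so its indicator matrix has rank one.

Let $F$ be the union of the ranges of $\psi_{xy}$ over distinct $x,y\in\Omega\cup\{0\}$. Then $|F|\le|I|^2/h$. Let $\mathcal N_0\subset\mathbb R^{I\times I}$ be spanned by the following rank one matrices:

1. the matrix units at positions in $F$;
2. the indicators of the fibers of $\psi_{xy}$, for distinct $x,y\in\Omega$;
3. for each $\kappa$, and one point $\omega$ in each $\Lambda_\kappa$-orbit of size $h^3$, the matrix
$$\Big(\sum_{x\in\Lambda_\kappa}e_{i_x(\omega)}\Big)\Big(\sum_{x\in\Lambda_\kappa}e_{j_x(\omega)}\Big)^{\mathsf T}.$$

Each type has at most $|I|^2/h$ members.

A matrix of the third type is the indicator of its orbit plus a matrix supported on $F$. Every point $\omega$ in a smaller orbit is fixed by some nonzero $x\in\Lambda_\kappa$, so $\omega=\psi_{x0}(\omega)\in F$. Hence $\mathcal N_0$ contains every $\Lambda_\kappa$-invariant function on $I\times I$. It also contains every function that factors through one of the $\psi_{xy}$ with $x,y\in\Omega$.

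Set $\mathcal N_1=\mathcal N_0\otimes\mathbb R^{M\times M}$. It is spanned by the products of the matrices above with matrix units, and these products have rank one.

For (i), let $U_{i,\kappa},V_{i,\kappa}\in\mathbb R^M$ denote block $i$ of column $\kappa$ of $U$ and $V$. Suppressing the argument $\omega$ of $i_x$ and $j_x$, put

$$
u_\omega=\sum_{x\in\Omega}U_{i_x,\kappa(x)},\qquad v_\omega=\sum_{x\in\Omega}V_{j_x,\kappa(x)} .
$$

Then

$$
(UV^{\mathsf T})_\omega+u_\omega v_\omega^{\mathsf T}
=\sum_\kappa\sum_{x\in\Lambda_\kappa}U_{i_x,\kappa}V_{j_x,\kappa}^{\mathsf T}
+\sum_{\substack{x,y\in\Omega\\x\ne y}}U_{i_x,\kappa(x)}V_{j_y,\kappa(y)}^{\mathsf T},
$$

where the terms with $x=0$ supply $(UV^{\mathsf T})_\omega$. As a function of $\omega$, the $\kappa$th inner sum is $\Lambda_\kappa$-invariant, and the $(x,y)$ term factors through $\psi_{xy}$. So the right side defines an element of $\mathcal N_1$. Thus $UV^{\mathsf T}$ is congruent to the matrix with blocks $-u_\omega v_\omega^{\mathsf T}$.

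For (ii), consider $E_\omega\otimes W$. Since $M\le h$, we can write $W=\sum_{\kappa\le h}a_\kappa b_\kappa^{\mathsf T}$. Put

$$
G=\Big(\sum_{x\in\Omega}e_{i_x}\otimes a_{\kappa(x)}\Big)\Big(\sum_{x\in\Omega}e_{j_x}\otimes b_{\kappa(x)}\Big)^{\mathsf T}.
$$

The same expansion shows that $E_\omega\otimes W+G$ equals

$$
\sum_\kappa\Big(\sum_{x\in\Lambda_\kappa}E_{x\omega}\Big)\otimes a_\kappa b_\kappa^{\mathsf T}
$$

plus a matrix supported on the blocks in $F$. Both parts lie in $\mathcal N_1$. ∎

*Completing the proof.* Let $h$ be the largest power of two not exceeding $d^{1/74}$, and let $T=\lfloor(\log h)^{1/C_1}\rfloor$. Lemma 5.5 gives $M\le h$, so $n=h^{36}M\le\sqrt d$.

Let $\mathcal N_2\subset\mathbb R^{n\times n}$ be the sum of $\mathcal N_1$ and a copy of $\mathcal M$ on each block. Apply Lemma 5.6(ii) to a basis of each copy. This shows that $\mathcal N_2$ is spanned by at most $(3/h+\eta)n^2$ rank one matrices.

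Each integer vector $v$ in Lemma 5.6(i) is a linear combination of $4\log_2h$ binary vectors. By Lemma 5.5, every $UV^{\mathsf T}$ with $U\in\mathbb R^{n\times h}$ and $V\in\{0,1\}^{n\times h}$ is therefore congruent modulo $\mathcal N_2$ to a matrix with at most $4\eta(\log_2h)n^2$ nonzero entries.

Pack disjoint $n\times n$ tiles into a $q\times p$ array, leaving at most $n(p+q)\le2pq/\sqrt d$ entries uncovered. Let $\mathcal N$ consist of a copy of $\mathcal N_2$ on each tile. The uncovered entries of $B$ go into $B_1$.

A tile of $B$ has rank $r\le d^c$. Write it as $U_0V_0^{\mathsf T}$, where $V_0$ has $r$ orthonormal columns. Round the entries of $V_0$ down to multiples of $2^{-J}$, with $J=\lceil2d^c\rceil$. The relative Frobenius error on the tile is at most $2^{-J}\sqrt{nr}\le e^{-d^c}$ for large $d$. These errors form $B_2$.

Each rounded column is a linear combination of the all-ones vector and $J+2$ binary vectors. For $c<1/150$ and large $d$, we have $r(J+3)\le h$. So the rounded tile has the form $UV^{\mathsf T}$ treated above.

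Finally, $T$ is of order $(\log d)^{1/C_1}$. If also $c<1/C_1$, then $3/h+\eta$ and $4\eta\log_2h+2/\sqrt d$ are both at most $\delta/2$ for large $d$. The dictionary consists of the generators of $\mathcal N$ and the $pq$ matrix units. ∎

#### Proof of Theorem 5.3

(a) Let $u$ and $v$ be independent uniform sign vectors, so that $\|uv^{\mathsf T}\|_F^2=pq$. For $\|H\|_F=1$, the variable $Y=u^{\mathsf T}Hv$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le9$. The Paley–Zygmund inequality gives $\mathbb P(Y^2\ge1/2)\ge1/36$.

If the dictionary does not span, take $H$ orthogonal to it, and the claim follows. Otherwise it is a basis. Let $H_1,\dots,H_{pq}$ be the dual basis, scaled to unit norm. Some $B=uv^{\mathsf T}$ has $\langle B,H_k\rangle^2\ge1/2$ for at least $pq/36$ indices $k$. An $s$-sparse code omits one of these indices, and is then orthogonal to that $H_k$. Hence $\mathcal E_s(B)\ge1/2$.

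(b) For each of the at most $K^s$ maximal supports, choose a unit matrix $H$ orthogonal to the corresponding codewords. Some entry of $H$ has $|H_{ij}|\ge(pq)^{-1/2}$.

Let $u$ and $v$ have independent entries uniform on $[-1,1]$. Then $|(Hv)_i|\le\tau$ has probability at most $\tau\sqrt{pq}$. Given any $v$ outside this event, $|u^{\mathsf T}Hv|\le\epsilon$ has probability at most $\epsilon/\tau$. Optimizing over $\tau$,

$$
\mathbb P(|u^{\mathsf T}Hv|\le\epsilon)\le2(\epsilon\sqrt{pq})^{1/2}.
$$

Take $\epsilon=K^{-2s}/(5\sqrt{pq})$. By a union bound, some $B=uv^{\mathsf T}$ is at distance more than $\epsilon$ from every $s$-sparse combination. Since $\|B\|_F^2\le pq$, the claim follows. ∎
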